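\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Tail efficiency of inferential models and a relative-error possibilistic Bernstein--von Mises theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The possibilistic Bernstein--von Mises theorem of Martin and Williams approximates the contour of a likelihood-based inferential model (IM) by a Gaussian contour, with vanishing absolute error. But hypotheses are refuted by small plausibilities, about which an absolute error says little. How far into the tails is the IM Gaussian? We prove that the \emph{ratio} of the IM contour to the Gaussian contour, evaluated at the likelihood root, tends to one uniformly over data sets and compact sets of parameters, down to plausibilities $e^{-o(n)}$. No second derivatives or exponential moments are needed. It suffices that the model be regular, that the maximum likelihood estimator be consistent at a matching rate, and that the Lipschitz constant of the log-density have a locally uniformly integrable power $r>2$ with $r\ge\max\{D,(D+3)/2\}$, where $D$ is the dimension. For smaller $r>2$ we find the exact exponent at which the approximation breaks down. The original theorem follows under locally uniform versions of its conditions, and a counterexample shows that some such uniformity is necessary.
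\end{abstract}

\section{Introduction}

\citet{fisher} located the force of a significance test in a disjunction: either ``an exceptionally rare chance has occurred'' or the hypothesis is false. Inferential models \citep{ml2013,m2015,review} turn this reasoning into a full quantification of uncertainty. Each parameter value receives a plausibility, calibrated so that the true value rarely receives a small one, whatever the sample size. A hypothesis is supported to the extent that everything outside it is implausible. The conclusions of an IM therefore rest on the tails of its contour.

The main large-sample result for IMs is Theorem~1 of \citet{mw}, by which the difference between the likelihood-based contour and a Gaussian contour vanishes uniformly on compact sets. Later work has used it to study probabilistic approximations of IMs \citep{reim,patel} and has complemented it with finite-sample efficiency criteria \citep{raner1,raner2}. As far as we know, the theorem itself has not been strengthened. Outside an $n^{-1/2}$-neighborhood of the truth it says only that both contours tend to zero. It cannot tell a plausibility of $1/\log n$ from one of $e^{-\sqrt n}$, so it is silent on confidence sets whose error level shrinks with $n$, as happens under multiplicity corrections.

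This paper replaces the absolute error by a relative error. Theorem~\ref{thm:main} gives a range of plausibilities on which the relative error vanishes. The range depends on the dimension and on the number of moments of the Lipschitz function that appears in Martin and Williams's conditions. With finitely many moments it already contains every subexponential level. Theorem~\ref{thm:sharp} shows that the exponents are sharp. Corollary~\ref{cor:bvm} recovers the original conclusion, extends it to the tails, and shows that no valid IM assigns smaller plausibilities there on the logarithmic scale.

The contour is a tail probability of the likelihood ratio statistic, and such tails have a long history. Logarithmic asymptotics go back to \citet{bahadur}. Exact asymptotics are known for exponential families \citep{woodroofe,chanlai} and for smooth models \citep{bm,jw}, so relative accuracy of chi-square tails is not in itself a new phenomenon. To our knowledge, those results rely on exponential-family structure, or on higher derivatives and Cram\'er-type conditions. \citet{erm1,erm2,erm3} develops efficiency bounds and likelihood approximations in the moderate deviation zone under Hellinger-type conditions, and \citet{cpz} determine worst-case likelihood ratio quantiles in logistic regression up to constants. Our contribution is a ratio tending to one under first-order smoothness and finitely many moments, together with the moment thresholds. The proof borrows the change of measure and localization used by \citet{sy} for scan statistics, the integrated likelihood envelope of \citet{shtarkov}, and the Fourier approach to local limit theorems in \citet[Ch.~10]{breiman}.

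\section{Background}

\subsection{Possibility theory}

A possibility contour is a function $\pi$ with values in $[0,1]$ and supremum one. The possibility of a set is the supremum of $\pi$ over that set. Let
\[ Q(t)=\prob\{{\sf ChiSq}(D)\ge 2t\},\qquad\text{so that}\qquad Q(t)\sim \frac{t^{D/2-1}e^{-t}}{\Gamma(D/2)}\quad\text{as }t\to\infty. \]
Also $Q(t)\ge e^{-t}$ when $D\ge2$. The standard Gaussian contour on $\RR^D$ is $\gamma(z)=Q(|z|^2/2)$, where $|\cdot|$ is the Euclidean norm.

\subsection{Inferential models}

Let $X^n=(X_1,\dots,X_n)$ be iid from $\prob_\Theta$, a member of a model $\{\prob_\theta:\theta\in\TT\}$ with $\TT\subseteq\RR^D$ open and with positive densities $p_\theta$ relative to a $\sigma$-finite measure $\nu$. Write $\ell_\theta=\log p_\theta$, $s_\theta=p_\theta^{1/2}$ and $\prob_\theta f=\int f\,d\prob_\theta$. With $L_{x^n}$ the likelihood, set
\[ W(x^n,\theta)=\log\frac{\sup_{\vartheta\in\TT}L_{x^n}(\vartheta)}{L_{x^n}(\theta)},\qquad
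\pi_{x^n}(\theta)=\prob_\theta\{W(Y^n,\theta)\ge W(x^n,\theta)\}, \]
where $Y^n$ is an iid sample from $\prob_\theta$. The function $\pi_{x^n}$ is the IM contour. It is \emph{valid}: $\prob_\theta\{\pi_{Y^n}(\theta)\le\alpha\}\le\alpha$ for all $\theta$, $\alpha$ and $n$.

Let $\dot\ell_\theta$ and $I_\theta$ be the score and Fisher information, defined in (A1) below. The conclusion of \citet[Theorem~1]{mw} is that, for compact $\K\subset\TT$,
\begin{equation}\label{eq:mw}
\sup_{\theta\in\K}|\pi_{X^n}(\theta)-\gamma_{X^n}(\theta)|\to0\quad\text{in $\prob_\Theta$-probability},
\end{equation}
where
\[ \gamma_{X^n}(\theta)=\gamma\{(nI_\Theta)^{1/2}(\theta-\tilde\theta_n)\},\qquad \tilde\theta_n=\Theta+(nI_\Theta)^{-1}\sum_{i=1}^n\dot\ell_\Theta(X_i). \]

\section{A relative-error Bernstein--von Mises theorem}

\subsection{Preview}

In a Gaussian location model, $2W$ is the squared standardized distance from $\theta$ to the sample mean, and $\pi_{X^n}=\gamma_{X^n}=Q(W)$. In other models these functions separate in the tails, because a bounded error in an exponent changes a ratio by a constant factor. Example~\ref{ex:beta} shows that skewness of the likelihood spoils the ratio $\pi_{X^n}/\gamma_{X^n}$ at distance $n^{-1/3}$ from $\Theta$. The remedy, familiar from saddlepoint theory, is to measure distance by the likelihood root $(2W)^{1/2}$. We therefore compare the IM with
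\[ \gamma^\star_{x^n}(\theta)=Q\{W(x^n,\theta)\}, \]
the standard Gaussian contour at that distance from its mode. Unlike $\gamma_{X^n}$, this can be computed without knowing $\Theta$.

\subsection{Regularity conditions}

Let $\hat\theta$ be a measurable maximizer of the likelihood. When no maximizer exists, we regard $\hat\theta$ as infinitely far from every $\theta$. Fix $r\ge2$ and a sequence $t_n\ge0$, which specifies how deep into the tails we look.

\begin{itemize}
\item[(A1)] The model is regular. That is, $\theta\mapsto s_\theta\in L_2(\nu)$ is continuously differentiable with derivative $\dot s_\theta$, and $I_\theta=\prob_\theta\dot\ell_\theta\dot\ell_\theta^\top$ is non-singular, where $\dot\ell_\theta=2\dot s_\theta/s_\theta$.
\item[(A2)] For each compact $\K\subset\TT$ there is a finite measurable function $m$ such that
\[ |\ell_\theta(x)-\ell_\vartheta(x)|\le m(x)|\theta-\vartheta|\ \text{ for }\theta,\vartheta\in\K,\qquad \lim_{M\to\infty}\sup_{\theta\in\K}\prob_\theta(m^r1\{m>M\})=0. \]
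\item[(A3)] For each compact $\K\subset\TT$ and $\eps>0$, $\sup_{\theta\in\K}\prob_\theta(|\hat\theta-\theta|>\eps)=o\{Q(t_n)\}$.
\end{itemize}

For $r=2$ and bounded $t_n$ these are the conditions of Martin and Williams with two changes. The Lipschitz bound is needed only on compact sets, while integrability and consistency must hold locally uniformly. Remark~\ref{re:unif} explains the second change. We call $\hat\theta$ \emph{exponentially consistent} if the supremum in (A3) is $O(e^{-cn})$ for some $c=c(\K,\eps)>0$. In that case (A3) holds for every $t_n=o(n)$.

\begin{defn}\label{def:adm}
The sequence $t_n$ is \emph{admissible} for $(r,D)$ if it is bounded or if one of the following holds:
\begin{itemize}
\item[(i)] $r>2$, $r\ge\max\{D,(D+3)/2\}$, and $t_n=o(n)$;
\item[(ii)] $D=2$, $2<r<5/2$, and $t_n=O(n^{(r-2)/(3-r)})$;
\item[(iii)] $2<r<D$, and $\displaystyle\limsup_n\frac{t_n}{\log n}<\kappa:=\frac{D(r-2)}{2(D-r)}$.
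\end{itemize}
\end{defn}

Every pair $(r,D)$ with $r>2$ falls under exactly one of these cases.

\subsection{Main result}

\begin{thm}\label{thm:main}
Suppose that (A1)--(A3) hold and that $t_n$ is admissible for $(r,D)$. Then, for every compact $\K\subset\TT$,
\begin{equation}\label{eq:tail}
\sup_{\theta\in\K}\ \sup_{0\le t\le t_n}\Bigl|\frac{\prob_\theta\{W(Y^n,\theta)\ge t\}}{Q(t)}-1\Bigr|\to0.
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\sup\Bigl\{\Bigl|\frac{\pi_{x^n}(\theta)}{\gamma^\star_{x^n}(\theta)}-1\Bigr|:\ \theta\in\K,\ x^n\text{ such that }\gamma^\star_{x^n}(\theta)\ge Q(t_n)\Bigr\}\to0.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{A:main}. Statement \eqref{eq:main} is deterministic, so it applies however the observed data were generated. The next theorem, proved in Appendix~\ref{A:sharp}, shows that the shorter ranges in Definition~\ref{def:adm} are not artifacts of the proof.

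\begin{thm}\label{thm:sharp}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $D\ge2$, $r=2$, and $t_n$ is unbounded;
\item[(b)] $D=2$, $2<r<5/2$, and $t_n/n^{(r-2)/(3-r)}$ is unbounded;
\item[(c)] $2<r<D$, and $\limsup_n t_n/\log n>\kappa$.
\end{itemize}
Then there is a model on $\TT=\RR^D$, not depending on $n$, that satisfies (A1) and (A2), has exponentially consistent $\hat\theta$, and makes the supremum in \eqref{eq:main} unbounded in $n$ when $\K$ is the closed unit ball.
\end{thm}

\subsection{Take-home message}

Given enough consistency, the IM is Gaussian in ratio at all levels $e^{-o(n)}$ once $m$ has more than two moments in dimension one, $5/2$ moments in dimension two, or $D$ moments in dimension $D\ge3$. The last two numbers cannot be lowered. With fewer moments, the guarantee ends at levels $\exp\{-O(n^{(r-2)/(3-r)})\}$ in dimension two and $n^{-\kappa+o(1)}$ in higher dimensions. Beyond that point, a single rare and very informative observation can be a likelier cause of a large likelihood ratio than a joint deviation of the whole sample.

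\subsection{Illustrations}

\begin{ex}
Martin and Williams consider the triangular model on $(0,1)$, with $p_\theta(x)=2\min\{x/\theta,(1-x)/(1-\theta)\}$ and $\TT=(0,1)$. Its likelihood has a kink at every observation, so expansions based on higher derivatives are unavailable. On compact sets $m$ can be taken constant, and dominated convergence gives (A1). The densities are distinct, bounded by 2, and extend continuously to $\theta\in[0,1]$. Hence any two distinct points of $[0,1]$ have neighborhoods $O$ and $O'$ with
\[ q=\int\bigl(\textstyle\sup_{O}p_\theta\cdot\sup_{O'}p_\vartheta\bigr)^{1/2}\,dx<1. \]
Markov's inequality gives $\prob_\theta\{\sup_{O'}L_{Y^n}\ge L_{Y^n}(\theta)\}\le q^n$ for $\theta\in O$. A finite cover of $\{(\theta,\vartheta):|\theta-\vartheta|\ge\eps\}$ now yields exponential consistency, so \eqref{eq:main} holds for every $t_n=o(n)$.
\end{ex}

\begin{ex}\label{ex:beta}
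In the ${\sf Beta}(\theta,1)$ model, \eqref{eq:main} holds for every $t_n=o(n)$ by Remark~\ref{re:concave}. Here $W=nk(\theta/\hat\theta)$ with $k(x)=x-1-\log x$. Under $\prob_\theta$, the ratio $\theta/\hat\theta$ has density $c_nx^{-1}e^{-nk(x)}$, where $c_n\sim(n/2\pi)^{1/2}$. If $x_-<1<x_+$ solve $k(x)=c$, Laplace's method gives
\[ \frac{\prob_\theta(W\ge cn)}{Q(cn)}\to\Bigl(\frac c2\Bigr)^{1/2}\Bigl(\frac1{x_+-1}+\frac1{1-x_-}\Bigr)=1+\frac c6+O(c^2). \]
Thus $o(n)$ cannot be replaced by any fixed multiple of $n$. Moreover, at $\theta=\Theta(1+n^{-1/3})$ the cubic term of $k$ gives $\pi_{X^n}(\theta)/\gamma_{X^n}(\theta)\to e^{1/3}$ in probability. This is why Theorem~\ref{thm:main} uses $\gamma^\star$.
\end{ex}

\subsection{Implications for uncertainty quantification}

The ellipsoidal contour $\gamma_{X^n}$ remains accurate in the tails on the logarithmic scale. Put $d_n(\theta)=\frac n2(\theta-\Theta)^\top I_\Theta(\theta-\Theta)$.

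\begin{cor}\label{cor:bvm}
Under the conditions of Theorem~\ref{thm:main}, the following hold, with limits in $\prob_\Theta$-probability.
\begin{itemize}
\item[(a)] The conclusion \eqref{eq:mw} holds for every compact $\K\subset\TT$.
\item[(b)] If $t_n\to\infty$ and $0<\eps<1$, then
\[ \sup_{\theta:\,d_n(\theta)\le(1-\eps)t_n}\frac{|\log\pi_{X^n}(\theta)-\log\gamma_{X^n}(\theta)|}{1+|\log\gamma_{X^n}(\theta)|}\to0. \]
\item[(c)] If $\theta_n$ is non-random, $d_n(\theta_n)\to\infty$ and $d_n(\theta_n)\le(1-\eps)t_n$, then $-\log\pi_{X^n}(\theta_n)/d_n(\theta_n)\to1$. For any valid contours $\tilde\pi_{X^n}$ and any $\eta>0$,
\[ \prob_\Theta\{-\log\tilde\pi_{X^n}(\theta_n)\ge(1+\eta)d_n(\theta_n)\}\to0. \]
\end{itemize}
\end{cor}

The proof is in Appendix~\ref{A:cor}. The bound on $\tilde\pi$ is the usual Bahadur-type bound \citep{bahadur,erm2}. Part (c) says that the IM attains it, so the Cram\'er--Rao matrix governs the IM's efficiency throughout the admissible range.

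\subsection{Technical remarks}

\begin{remark}[Concave log-likelihoods]\label{re:concave}
If $\TT$ is convex, $\theta\mapsto\ell_\theta(x)$ is concave, and (A1)--(A2) hold with $r\ge D$, then $\hat\theta$ is exponentially consistent. This is shown after Lemma~\ref{lem:heavy}. So the full range $t_n=o(n)$ is available for regular exponential families. It is also available for logistic regression with iid covariates that have a non-singular second moment matrix and a finite moment of an order allowed in Definition~\ref{def:adm}(i). Moment conditions tied to the dimension also occur in the estimation theory of \citet{ih}.
\end{remark}

\begin{remark}[Local uniformity]\label{re:unif}
The contour at $\theta$ is calibrated under $\prob_\theta$, so even \eqref{eq:mw} involves parameter values that move with $n$. The proof in \citet{mw} uses its conditions locally uniformly, although they are stated pointwise. The following result, proved in Appendix~\ref{A:unif}, shows that some uniformity must be assumed.
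\end{remark}

\begin{prop}\label{prop:unif}
There is a regular model on $\TT=\RR$ for which \eqref{eq:mw} fails, although $\ell_\theta$ has a global Lipschitz function $m$ with $\prob_\theta m^2<\infty$ for every $\theta$, and $\hat\theta$ is consistent at every $\theta$.
\end{prop}

\section{Conclusion}

Under first-order smoothness and a few moments, the Gaussian shape of the IM contour extends to all subexponentially small plausibilities. This has a computational use. Direct Monte Carlo needs on the order of $1/\alpha$ simulated data sets to resolve a plausibility $\alpha$, whereas $\gamma^\star$ needs none, although it is only asymptotically valid.

Two boundary cases are not settled here: $\limsup t_n/\log n=\kappa$ when $2<r<D$, and unbounded $t_n$ when $(r,D)=(2,1)$. It would also be useful to have a relative-error theorem for the profile-based marginal IM.

\appendix
\section{Technical details}

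Below, $c$ and $C$ are positive constants that may change from line to line, $n$ is sufficiently large, and $\E[X;A]$ means $\E[X1_A]$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{A:main}

Statement \eqref{eq:main} follows from \eqref{eq:tail} on setting $t=W(x^n,\theta)$. By passing to subsequences, it suffices to show that $\prob_\theta(W\ge t)/Q(t)\to1$, where $W=W(Y^n,\theta)$, when $\theta=\theta(n)\to\theta_0\in\K$ and $t=t(n)\le t_n$ converges in $[0,\infty]$. After a linear reparametrization, $I_{\theta_0}$ is the identity. Let $U\subset\TT$ be a closed ball centered at $\theta_0$, and let $m$ be the function in (A2) for $U$. Write $\KL(\vartheta,\vartheta')=\prob_\vartheta(\ell_\vartheta-\ell_{\vartheta'})$.

The plan is to locate $\hat\theta$ in a ball of radius $n^{-1/2}$, change measure to the center of that ball, and integrate over centers. Lemmas~\ref{lem:one}--\ref{lem:llt} identify the contribution of one ball, and Lemmas~\ref{lem:cell} and~\ref{lem:heavy} justify the integration. None of the lemmas uses (A3).

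\begin{lem}\label{lem:one}
For $\vartheta$ in the interior of $U$, $|\dot\ell_\vartheta|\le m$ almost everywhere. As $\vartheta,\vartheta'\to\theta_0$, with $\delta=\vartheta'-\vartheta$ and $\xi=\ell_{\vartheta'}-\ell_\vartheta$,
\[ \prob_\vartheta(\xi-\delta^\top\dot\ell_\vartheta)^2=o(|\delta|^2),\quad \nabla_\vartheta\KL(\vartheta,\vartheta')=-\delta+o(|\delta|),\quad \KL(\vartheta,\vartheta')=\tfrac12|\delta|^2+o(|\delta|^2). \]
\end{lem}

\begin{proof}
Each directional derivative of $s_\vartheta$ is an almost everywhere limit of a sequence of difference quotients. By (A2), in a unit direction it is at most $ms_\vartheta/2$ in absolute value. A countable dense set of directions gives the first claim.

By (A1), $s_\vartheta(e^{\xi/2}-1)=\delta^\top\dot s_\vartheta+o(|\delta|)$ in $L_2(\nu)$. On $\{m\le|\delta|^{-1/2}\}$ we have $\xi=2(e^{\xi/2}-1)\{1+O(|\delta|^{1/2})\}$. On the complement, $|\xi-\delta^\top\dot\ell_\vartheta|\le2m|\delta|$ and uniform integrability applies. This proves the first expansion. Next,
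\[ \KL(\vartheta+v,\vartheta')-\KL(\vartheta,\vartheta')=\KL(\vartheta+v,\vartheta)-\int(s_{\vartheta+v}-s_\vartheta)(s_{\vartheta+v}+s_\vartheta)\,\xi\,d\nu. \]
Since $e^x-1-x\le x^2(1+e^x)$, the first term on the right is at most $|v|^2(\prob_\vartheta+\prob_{\vartheta+v})m^2$. Uniform integrability gives $s_{\vartheta+v}\xi\to s_\vartheta\xi$ in $L_2(\nu)$ as $v\to0$. So the gradient exists and equals $-\prob_\vartheta(\dot\ell_\vartheta\xi)=-\delta+o(|\delta|)$. The mean value theorem, applied to $\KL(\vartheta,\vartheta')-|\delta|^2/2$, gives the last expansion.
\end{proof}

Recall that $\prob_\vartheta\dot\ell_\vartheta=0$ in a regular model. Taylor's formula and uniform integrability of $m^2$ give
\begin{equation}\label{eq:cf}
\prob_\vartheta e^{i(f-\prob_\vartheta f)}=1-\tfrac12\var_\vartheta f+o(\lambda^2),\qquad\lambda\to0,
\end{equation}
uniformly over $\vartheta\in U$ and real functions $f$ with $|f|\le\lambda m$. By this, (A1) and Lemma~\ref{lem:one}, we can fix $\rho\in(0,1)$ such that the ball of radius $4\rho$ about $\theta_0$ lies inside $U$ and, for $\vartheta,\vartheta'$ in that ball and $|w|\le2$,
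\begin{equation}\label{eq:rho}
\begin{gathered}
\tfrac14|\delta|^2\le\KL(\vartheta,\vartheta')\le|\delta|^2,\qquad \tfrac12|\delta|^2\le-\delta^\top\nabla_\vartheta\KL(\vartheta,\vartheta')\le2|\delta|^2,\\
\int s_\vartheta s_{\vartheta'}\,d\nu\le e^{-c|\delta|^2},\qquad|\prob_\vartheta e^{iw\xi}|\le e^{-cw^2|\delta|^2}.
\end{gathered}
\end{equation}

Assume $|\theta-\theta_0|\le\rho$. For $|u|\le\rho\sqrt n$ put
\[ \vartheta=\theta+u/\sqrt n,\qquad h=|u|,\qquad H=1+h,\qquad a=a(u)=n\KL(\vartheta,\theta), \]
and define
\begin{align*}
S&=\sum_{i=1}^n(\ell_\vartheta-\ell_\theta)(Y_i),&\Delta&=n^{-1/2}\sum_{i=1}^n\dot\ell_\vartheta(Y_i),\\
Z(v)&=\sum_{i=1}^n(\ell_{\vartheta+v/\sqrt n}-\ell_\vartheta)(Y_i),&V&=\sup_{|v|\le1}Z(v)\ge0.
\end{align*}
A subscript $J$ restricts the sums to $i\in J$, and $a_J=\E_\vartheta S_J=|J|a/n$. Let $\mu=m/\sqrt n$. Call $Y_i$ \emph{heavy} if $\mu(Y_i)>1$. Let $N$ be the number of heavy observations and $O_J$ the event that none of them has its index in $J$. The constants below do not depend on $n$, $\theta$, $u$ or $J$.

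We use three standard inequalities for $k$ iid observations from a law $P$. Let $v$ range over a subset of $\{|v|\le M\}\subset\RR^D$ containing 0, and suppose $f_0=0$ and $|f_v-f_{v'}|\le F|v-v'|$. Put $T=\sup_v|\sum_i(f_v(Y_i)-Pf_v)|$. By \citet[Example~19.7 and Corollary~19.35]{vdv},
\begin{equation}\label{eq:max}
\E T\le CM(kPF^2)^{1/2}.
\end{equation}
If also $\sup_vPf_v^2<\eta^2$, then Lemma~19.34 there gives
\begin{equation}\label{eq:max2}
k^{-1/2}\E T\le C\int_0^\eta B(x)\,dx+C\sqrt k\,P\bigl(MF\,1\{MF>\sqrt k\,\eta/B(\eta)\}\bigr),
\end{equation}
where $B(x)^2=1+D\log\{1+CM(PF^2)^{1/2}/x\}$. Finally, if $|f_v-Pf_v|\le1$, Bousquet's inequality \citep[Theorem~12.5]{blm} gives, for $\lambda>0$,
\begin{equation}\label{eq:bous}
\log\E e^{\lambda(T-\E T)}\le(2\E T+k\sup_vPf_v^2)(e^\lambda-1-\lambda).
\end{equation}

\begin{lem}\label{lem:proc}
(a) For every $J$ and $\lambda>0$, $\E_\vartheta[e^{\lambda V_J};O_J]\le C_\lambda$.

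(b) For $M\ge1$, $\E_\vartheta\sup_{M\le|v|\le\rho\sqrt n}|Z_J(v)-\E_\vartheta Z_J(v)|/|v|^2\le C/M$.

(c) If $\vartheta\to\theta_0$ and $|J|\ge n/7$, then for each fixed $M$,
\[ \sup_{|v|\le M}\Bigl|Z_J(v)-v^\top\Delta_J+\frac{|J|}{2n}|v|^2\Bigr|\to0\quad\text{in $\prob_\vartheta$-probability}. \]
\end{lem}

\begin{proof}
For (a), take $f_v=(\ell_{\vartheta+v/\sqrt n}-\ell_\vartheta)1\{\mu\le1\}$ with $|v|\le1$. Then $|f_v|\le1$ and $n\prob_\vartheta f_v^2\le C$. The untruncated mean is non-positive, so $n\prob_\vartheta f_v\le n\prob_\vartheta(\mu1\{\mu>1\})\le C$. Apply \eqref{eq:max} with $F=\mu$, and then \eqref{eq:bous} to $f_v/2$.

For (b), apply \eqref{eq:max} with $F=\mu$ to each shell $2^jM\le|v|\le2^{j+1}M$ and sum over $j\ge0$.

For (c), take $f_v=\sqrt n(\ell_{\vartheta+v/\sqrt n}-\ell_\vartheta)-v^\top\dot\ell_\vartheta$ and $F=2m$. By Lemma~\ref{lem:one}, \eqref{eq:max2} eventually applies with any fixed $\eta$. Its last term vanishes as $n\to\infty$ by uniform integrability, and its integral vanishes as $\eta\to0$. Lemma~\ref{lem:one} also gives $\E_\vartheta Z_J(v)=-|J||v|^2/(2n)+o(1)$ uniformly on $|v|\le M$.
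\end{proof}

Suppose $\vartheta\to\theta_0$, and split the sample into three blocks $J_1,J_2,J_3$ of nearly equal size. By Lemma~\ref{lem:proc}, \eqref{eq:rho} and $n\prob_\vartheta(\mu>1)\to0$, we can choose $M_n\to\infty$ and $\eta_n\to0$ so slowly that the following event $E_l$ has $\prob_\vartheta$-probability tending to one:
\begin{itemize}
\item $O_{J_l}$ holds and $|\Delta_{J_l}|\le M_n/3$;
\item the supremum in Lemma~\ref{lem:proc}(c), for $J_l$ and $M_n$, is at most $\eta_n$;
\item $Z_{J_l}(v)<0$ for $M_n\le|v|\le\rho\sqrt n$.
\end{itemize}
The event $E_l$ depends only on block $l$. Let $\hat v=\sqrt n(\hat\theta-\vartheta)$ and $E=E_1\cap E_2\cap E_3\cap\{|\hat\theta-\vartheta|\le\rho\}$. On $E$ we have $|\hat v|\le M_n$, because $Z(\hat v)\ge0$. On $|v|\le M_n$, $Z(v)$ is within $3\eta_n$ of $(|\Delta|^2-|v-\Delta|^2)/2$. Since $W=S+Z(\hat v)$ and $Z(\hat v)\ge Z(\Delta)$,
\begin{equation}\label{eq:good}
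|W-S-\tfrac12|\Delta|^2|\le3\eta_n\quad\text{and}\quad|\hat v-\Delta|^2\le12\eta_n\qquad\text{on }E.
\end{equation}
For $u=0$ we have $S=0$, $\prob_\theta(E)\to1$ by (A3), and $\Delta$ is asymptotically standard normal by \eqref{eq:cf}. This proves the theorem when $t$ has a finite limit. The case $t\to\infty$ needs three more lemmas.

Let $\psi(x)=(\sin x)^2/x^2+\{\sin(x+1)\}^2/(x+1)^2$. Then $\psi$ is bounded and integrable, $\psi(x)\ge c/(1+x^2)$, and $\psi(x)=\int e^{iwx}\hat\psi(w)\,dw$ for a continuous $\hat\psi$ supported on $[-2,2]$.

\begin{lem}\label{lem:llt}
(a) If $|J|\ge n/7$, then $\sup_{s\in\RR}\E_\vartheta\psi(S_J-s)\le C/H$.

(b) Let $\theta\to\theta_0$ and $u=h\omega$, with $\omega$ a fixed unit vector, $h\to\infty$, $h=o(\sqrt n)$ and $(a-t)/h\to y\in\RR$. Let $\zeta$ be standard normal on $\omega^\perp$. If $F$ is measurable, $|F(x,z)|\le C\psi(x)$, and $F$ is continuous almost everywhere for the product of Lebesgue measure and the law of $\zeta-y\omega$, then
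\[ h\,\E_\vartheta F(S-t,\Delta)\to\frac{e^{-y^2/2}}{\sqrt{2\pi}}\int\E F(x,\zeta-y\omega)\,dx. \]
\end{lem}

\begin{proof}
By \eqref{eq:rho}, the expectation in (a) is at most $C\int_{-2}^2e^{-cw^2h^2}dw\le C/H$. For (b), fix $\lambda\in\RR$ and $v\in\RR^D$. Then
\[ h\,\E_\vartheta\bigl[\psi(S-t)e^{i\lambda(S-t)+iv^\top\Delta}\bigr]=\int\hat\psi(w/h-\lambda)\,\E_\vartheta e^{iw(S-t)/h+iv^\top\Delta}\,dw. \]
Only $|w|\le(2+|\lambda|)h=o(\sqrt n)$ contributes. The variable $wS/h+v^\top\Delta$ is a sum of iid terms bounded by $(|w|+|v|)m/\sqrt n$. By Lemma~\ref{lem:one}, its variance is $|w\omega+v|^2+o(w^2+|v|^2)$. By \eqref{eq:cf}, the expectation in the integrand is therefore at most $C_ve^{-w^2/8}$ in modulus on this range, and it converges to $e^{iwy-|w\omega+v|^2/2}$. The integral thus converges to
\[ 2\pi\hat\psi(-\lambda)\,\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,\E e^{iv^\top(\zeta-y\omega)},\qquad\text{where }2\pi\hat\psi(-\lambda)=\int\psi(x)e^{i\lambda x}dx. \]
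By L\'evy's continuity theorem, the finite measures $h\psi(x)\prob_\vartheta(S-t\in dx,\Delta\in dz)$ converge weakly to the measure with this Fourier transform. Integrate the bounded function $F/\psi$ against them.
\end{proof}

\begin{lem}\label{lem:cell}
For $s\in\RR$ let $q_J(s)=\prob_\theta(S_J+V_J\ge s,\,O_J)$. Then $q_J(s)\le Ce^{-s}$ for every $J$. If $|J|\ge n/2$, then also
\[ q_J(s)\le Ce^{-3s/4-ch^2}\qquad\text{and}\qquad q_J(s)\le\frac{Ce^{-s}}H\Bigl(1+\frac{|s-a_J|}H\Bigr)^{-3/2}. \]
\end{lem}

\begin{proof}
Changing measure, $q_J(s)=\E_\vartheta[e^{-S_J};S_J+V_J\ge s,O_J]$. On this event $e^{-S_J}\le e^{V_J-s}$, so Lemma~\ref{lem:proc}(a) gives the first bound. Also $e^{-S_J}\le e^{-S_J/4}e^{3(V_J-s)/4}$. The second bound follows from the Cauchy--Schwarz inequality, since $\E_\vartheta e^{-S_J/2}=(\int s_\theta s_\vartheta\,d\nu)^{|J|}\le e^{-ch^2}$.

For the third, split $J$ into three nearly equal blocks $J_1,J_2,J_3$. We claim that if $X\ge0$ depends on only one block, then
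\begin{equation}\label{eq:block}
\E_\vartheta\bigl[X(1+|S_J-s|)^{3/2}e^{s-S_J};\,S_J+V_J\ge s,\,O_J\bigr]\le\frac CH(\E_\vartheta X^{4/3})^{3/4}.
\end{equation}
On the event, $s-S_J\le3\max_jV_{J_j}$, so $e^{s-S_J}\le e^{-|S_J-s|}\sum_je^{6V_{J_j}}$. The left side of \eqref{eq:block} is thus at most
\[ C\sum_{j=1}^3\E_\vartheta\bigl[Xe^{6V_{J_j}}\psi(S_J-s);\,O_{J_j}\bigr]. \]
In each term, some block enters only through $S_J$. Integrate that block out by Lemma~\ref{lem:llt}(a), and then use H\"older's inequality and Lemma~\ref{lem:proc}(a) with $\lambda=24$. This proves \eqref{eq:block}.

Now let $X_l=(1+|S_{J_l}-a_{J_l}|/H)^{3/2}$. Then $\E_\vartheta X_l^{4/3}\le C$, because $\var_\vartheta S_{J_l}\le Ch^2$. Since $(1+|s-a_J|/H)^{3/2}\le C(1+|S_J-s|)^{3/2}\sum_lX_l$, the third bound follows from \eqref{eq:block}.
\end{proof}

Moments beyond the second enter through the next lemma. For $\beta\in[0,1)$ and $\tau=\tau_n\in[1,\infty]$, set
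\[ A=\{\max_i\mu(Y_i)\le\tau\},\qquad b=n\sup_{\vartheta'\in U}\prob_{\vartheta'}(\mu^{D+\beta}1\{1<\mu\le\tau\}). \]

\begin{lem}\label{lem:heavy}
If $b\to0$, then for all $t\ge0$,
\begin{align}
\prob_\theta(S+V\ge t,\,A)&\le Ce^{-3t/4-ch^2}+Ce^{-t-n},\label{eq:far}\\
\prob_\theta(S+V\ge t,\,A,\,N\ge1)&\le\frac{Cb\,e^{-t}}H\Bigl(1+\frac{|t-a|}H\Bigr)^{-\beta}+Ce^{-t-n}.\label{eq:near}
\end{align}
\end{lem}

\begin{proof}
Let $\bar p=\max\{p_\theta,\sup_{|v|\le1}p_{\vartheta+v/\sqrt n}\}$ and $g=\log(\bar p/p_\theta)$, so that $0\le g\le H\mu$. If $\mu(x)>1$, moving $v$ by at most $1/\mu(x)$ changes $p_{\vartheta+v/\sqrt n}(x)$ by a factor of at most $e$. Hence
\[ \bar p(x)\le p_\theta(x)+C\mu(x)^D\int_{|v|\le2}p_{\vartheta+v/\sqrt n}(x)\,dv, \]
and Fubini's theorem gives
\begin{equation}\label{eq:env}
n\int_{1<\mu\le\tau}\mu^\beta e^gp_\theta\,d\nu\le Cb.
\end{equation}
A heavy observation $y$ contributes at most $g(y)$ to $S+V$. So, with $J$ any set of size $n-j$ and $s=t-\sum_{i\le j}g(y_i)$,
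\[ \prob_\theta(S+V\ge t,A,N=j)\le\frac{n^j}{j!}\int_{\{1<\mu\le\tau\}^j}q_J(s)\prod_{i\le j}p_\theta(y_i)\,\nu(dy_i). \]
By \eqref{eq:env} and the first bound of Lemma~\ref{lem:cell}, the terms with $j>n/2$ sum to at most $Ce^{-t}\sum_{j>n/2}(Cb)^j\le Ce^{-t-n}$. For $0\le j\le n/2$, the second bound and $g\ge0$ give at most $Ce^{-3t/4-ch^2}(Cb)^j/j!$. Summing proves \eqref{eq:far}.

For $1\le j\le n/2$, use $a/n\le1<\mu(y_i)$ to get $|(s-a_J)-(t-a)|\le2H\sum_i\mu(y_i)$. It follows that $1+|t-a|/H\le3j(1+|s-a_J|/H)\prod_i\mu(y_i)$, and so
\[ \Bigl(1+\frac{|s-a_J|}H\Bigr)^{-3/2}\le\Bigl(1+\frac{|s-a_J|}H\Bigr)^{-\beta}\le3j\Bigl(1+\frac{|t-a|}H\Bigr)^{-\beta}\prod_{i\le j}\mu(y_i)^\beta. \]
The third bound of Lemma~\ref{lem:cell}, together with \eqref{eq:env} and $\sum_{j\ge1}j(Cb)^j/j!\le Cb$, gives \eqref{eq:near}.
\end{proof}

This also proves Remark~\ref{re:concave}. If $r\ge D$, then $b\to0$ for $\beta=0$ and $\tau=\infty$. Cover the sphere of radius $\eps\le\rho$ about $\theta$ by $O(n^{D/2})$ balls of radius $n^{-1/2}$ centered on it. By \eqref{eq:far} with $t=0$, the likelihood is below $L_{Y^n}(\theta)$ on the whole sphere, except with probability $O(e^{-cn})$. By concavity, maximizers then exist and all lie inside the sphere. The bound is uniform over $|\theta-\theta_0|\le\rho$, and finitely many such balls cover $\K$.

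\medskip
\noindent\emph{Completion of the proof.} Let $t\to\infty$. Then one of cases (i)--(iii) of Definition~\ref{def:adm} holds, and $t=o(n)$.

\emph{Step 1: choice of $\beta$ and $\tau$.} We arrange that
\begin{equation}\label{eq:choice}
b\,t^{(1-\beta)/2}\to0,\qquad\prob_\theta(A^c)=o\{Q(t)\},\qquad D-1+\beta>0.
\end{equation}
By (A2), $n\sup_U\prob_{\vartheta'}(\mu^{r'}1\{\mu>1\})=o(n^{1-r'/2})$ for $2\le r'\le r$.
\begin{itemize}
\item If $D=1$, take $\tau=\infty$ and $\beta\in(0,1)$ with $1-\beta\le r-2$. Then $b=o(n^{1-r/2})$.
\item If $D=2$, take $\tau=\infty$ and $\beta=r'-2$, where $r'=\min(r,5/2)$. Then $b=o(n^{1-r'/2})$ and $t^{(3-r')/2}=O(n^{r'/2-1})$.
\item If $3\le D\le r$, take $\tau=\infty$ and $\beta=0$. Then $b=o(n^{-1/2})$.
\item If $r<D$, take $\tau=e^{t/D}$ and $\beta=0$. Both $b$ and $e^t\prob_\theta(A^c)$ are $o(n^{1-r/2}e^{t(D-r)/D})$, which is $O(n^{-c})$ by (iii).
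\end{itemize}
In each case \eqref{eq:choice} follows.

\emph{Step 2: localization.} Let $B_D$ be the volume of the unit ball, and recall that $\hat v=\sqrt n(\hat\theta-\theta)-u$. The quantity $B_D^{-1}\int_{|u|\le\rho\sqrt n}1\{|\hat v|\le1\}\,du$ lies in $[0,1]$ and equals one when $|\hat\theta-\theta|\le\rho/2$. By (A3) and \eqref{eq:choice},
\begin{equation}\label{eq:loc}
\prob_\theta(W\ge t)=\frac1{B_D}\int_{|u|\le\rho\sqrt n}\prob_\theta(W\ge t,\,|\hat v|\le1,\,A)\,du+o\{Q(t)\}.
\end{equation}
On $\{|\hat v|\le1\}$ we have $W=S+V$, so Lemmas~\ref{lem:cell} and~\ref{lem:heavy} apply. The terms $e^{-t-n}$ integrate to $o\{Q(t)\}$ and will be ignored. By \eqref{eq:far}, the region $h>C_0\sqrt t$ contributes $O(e^{-2t})$ for a large constant $C_0>2$.

On $h<\sqrt t/2$ we have $a\le t/4$. So for $p\in\{\beta,3/2\}$,
\[ \int_{h<\sqrt t/2}H^{-1}(1+|t-a|/H)^{-p}\,du\le Ct^{-p}\int_0^{\sqrt t}H^{D+p-2}\,dh\le Ct^{D/2-1}t^{(1-p)/2}. \]
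On the annulus $\mathcal A=\{\sqrt t/2\le h\le C_0\sqrt t\}$, write $u=h\omega$ and replace $h$ by
\[ y=\{a(h\omega)-t\}/\sqrt{2t}. \]
By \eqref{eq:rho}, $dy/dh$ lies between two positive constants, $|y|\le C\sqrt t$, and the range of $y$ eventually contains any given real number. Hence
\[ \int_{\mathcal A}H^{-1}(1+|t-a|/H)^{-\beta}\,du\le Ct^{D/2-1}\int_{|y|\le C\sqrt t}(1+|y|)^{-\beta}dy\le Ct^{D/2-1}t^{(1-\beta)/2}. \]
By \eqref{eq:near} and \eqref{eq:choice}, samples with $N\ge1$ therefore contribute $o\{Q(t)\}$ to \eqref{eq:loc}. By Lemma~\ref{lem:cell} and the case $p=3/2$, so do samples with $N=0$ on the region $h<\sqrt t/2$. Changing measure in what remains,
\begin{equation}\label{eq:red}
\prob_\theta(W\ge t)=\frac{e^{-t}}{B_D}\int_{\mathcal A}f(u)\,du+o\{Q(t)\},
\end{equation}
where $f(u)=\E_\vartheta[e^{t-S};W\ge t,|\hat v|\le1,N=0]$. Lemma~\ref{lem:cell} gives $hf(u)\le C(1+|y|)^{-3/2}$ on $\mathcal A$.

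\emph{Step 3: the limit of the integrand.} Fix $\omega$ and $y$ with $|y|\ne1$. Since $h=O(\sqrt t)=o(\sqrt n)$, we have $\vartheta\to\theta_0$. Lemma~\ref{lem:one} then gives $h\sim\sqrt{2t}$, $dh/dy\to1$ and $(a-t)/h\to y$. For $|\eps|<1$ let
\[ F_\eps(x,z)=e^{-x}\,1\{x+|z|^2/2\ge-\eps,\ |z|\le1+\eps\}\le C\psi(x). \]
Fix a small $\eps>0$. By \eqref{eq:good}, on $E$ the integrand defining $f(u)$ eventually lies between $F_{-\eps}(S-t,\Delta)$ and $F_\eps(S-t,\Delta)$.

The complement of $E$ contributes $o(1/h)$ to the expectations of all three. For $f(u)$, apply \eqref{eq:block} with $X=1_{E_l^c}$, noting that $|\hat v|\le1$ implies $|\hat\theta-\vartheta|\le\rho$. For $F_{\pm\eps}$, Lemma~\ref{lem:llt}(a) applied to another block bounds the contribution of $E_l^c$ by $C\prob_\vartheta(E_l^c)/H$, and (A3) gives $\prob_\vartheta(|\hat\theta-\vartheta|>\rho)=o\{Q(t)\}=o(1/h)$.

Since $|y|\ne1$, Lemma~\ref{lem:llt}(b) applies to $F_{\pm\eps}$ for small $\eps$. Letting $n\to\infty$ and then $\eps\to0$,
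\begin{align*}
hf(h\omega)&\to\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,\E\bigl[e^{(y^2+|\zeta|^2)/2};\,y^2+|\zeta|^2\le1\bigr]\\
&=(2\pi)^{-D/2}\,\mathrm{vol}_{D-1}\{z\in\omega^\perp:y^2+|z|^2\le1\}.
\end{align*}
For $D=1$ the last volume means $1\{|y|\le1\}$. The limit integrates over $y$ to $(2\pi)^{-D/2}B_D$.

\emph{Step 4: integration.} We have $du=h^{D-1}(dh/dy)\,dy\,d\omega$, and the unit sphere has measure $2\pi^{D/2}/\Gamma(D/2)$. Dominated convergence in \eqref{eq:red} yields
\[ \prob_\theta(W\ge t)\sim e^{-t}(2t)^{D/2-1}\,\frac{2\pi^{D/2}}{\Gamma(D/2)}\,(2\pi)^{-D/2}=\frac{t^{D/2-1}e^{-t}}{\Gamma(D/2)}\sim Q(t). \]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{A:sharp}

The model is a Gaussian location model in which, on rare occasions, a much more precise measurement is also reported.

\emph{Tuning constants.} Along a subsequence of $n$ we choose $t\le t_n$, with $t\to\infty$ and $t=o(n)$, and numbers $d$ and $\lambda$ such that
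\begin{equation}\label{eq:tune}
1\le d\le\sqrt t,\qquad\lambda\ge2t/d,\qquad(\lambda d)^De^{-t+d^2/2}\le C,
\end{equation}
and such that $\Xi:=n^{1-r/2}\lambda^{D-r}d^{D-1}t^{1-D/2}\to\infty$. In cases (a) and (b), take $t=\min(t_n,n^\sigma)$ with $(r-2)/(3-r)<\sigma<1$, $d=\sqrt t$ and $\lambda=2\sqrt t$. Then $\Xi$ is of order $n^{1-r/2}t^{(D+1-r)/2}$, which is unbounded. In case (c), take $t=\kappa'\log n$ with $\kappa<\kappa'<\limsup t_n/\log n$, $d=1$ and $\lambda=e^{t/D}$.

Put $\epsilon=\Xi^{-1/2}(\lambda\sqrt n)^{-r}$, so that
\begin{equation}\label{eq:tune2}
\epsilon(\lambda\sqrt n)^r\to0,\qquad n\epsilon\lambda^Dd^{D-1}t^{1-D/2}\to\infty.
\end{equation}
For $h\ge0$ define
\[ \phi(h)=\min\bigl\{\lambda h,\ t-\tfrac12\min(h,d)^2+\lambda(h-d)_+\bigr\}. \]
This function is non-negative and $\lambda$-Lipschitz, vanishes at 0, and equals $t-h^2/2$ on $[d/2,d]$. By \eqref{eq:tune}, for $0\le\eta\le1/2$,
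\[ c\lambda^{-D}\le\int_{\RR^D}e^{-(1-\eta)\phi(|u|)}du\le C\lambda^{-D}+Cd^De^{-(1-\eta)(t-d^2/2)}\le C\lambda^{-D}(\lambda d)^{D\eta}. \]
Let $f$ be the probability density proportional to $e^{-\phi(\sqrt n|z|)}$. Taking $\eta=0$ and $\eta=1/(2D)$ gives
\begin{equation}\label{eq:f}
f(0)\ge c(\lambda\sqrt n)^D,\qquad\int\{f(0)/f(z)\}^{1/(2D)}f(z)\,dz\le C\lambda.
\end{equation}

\emph{The model.} Take disjoint balls with centers $\theta_k$ and radii $2\rho_k$ inside the unit ball. Let $\chi_k:\RR^D\to\RR^D$ be smooth, equal to $\theta-\theta_k$ for $|\theta-\theta_k|\le\rho_k$, and zero for $|\theta-\theta_k|\ge2\rho_k$, with derivative bounded uniformly in $k$. Choose $n_1<n_2<\cdots$ from the subsequence, and mark the corresponding $d,\lambda,\epsilon,f$ with the index $k$. We choose them so sparsely that
\[ \sum_k\epsilon_k(\lambda_k\sqrt{n_k})^r\le\tfrac12\qquad\text{and}\qquad d_k/\sqrt{n_k}\le\rho_k. \]
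An observation consists of a standard normal vector $G$ shifted by $\theta$ and, independently, a label $\iota$. The label equals $k\ge1$ with probability $\epsilon_k$ and equals 0 otherwise. If $\iota=k\ge1$, we also observe $\zeta$, independent of $G$, with density $f_k(\cdot-\chi_k(\theta))$.

Condition (A2) holds with $m=|G|+C_\K+C\lambda_\iota\sqrt{n_\iota}\,1\{\iota\ge1\}$. Since $|\nabla f_k^{1/2}|\le\lambda_k\sqrt{n_k}f_k^{1/2}$ almost everywhere, translation of $f_k^{1/2}$ is continuously differentiable in $L_2$. The derivative of $\theta\mapsto\{\epsilon_kf_k(\cdot-\chi_k(\theta))\}^{1/2}$ has squared norm at most $C\epsilon_k\lambda_k^2n_k$, which is summable. The Gaussian component makes $I_\theta$ non-singular. So (A1) holds.

\emph{Exponential consistency.} Fix $\eps>0$, and bound $\log\{L_{Y^n}(\vartheta)/L_{Y^n}(\theta)\}$ over $|\vartheta-\theta|>\eps$ in three parts. The Gaussian part is at most $-n\eps^2/4$ when $|\bar G-\theta|\le\eps/4$.

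A measurement with label $k$ contributes at most $\log\{f_k(0)/f_k(\zeta-\chi_k(\theta))\}$. Viewed as a function of one observation, this bound has a law free of $\theta$, and it has a finite exponential moment by \eqref{eq:f}. Choose $k_0$ so that its expectation over $\{\iota>k_0\}$ is below $\eps^2/32$. By Chernoff's bound, labels above $k_0$ contribute at most $n\eps^2/16$, except with exponentially small probability.

The terms with $1\le\iota\le k_0$ are bounded, uniformly Lipschitz in $\vartheta$, constant in $\vartheta$ outside the unit ball, and have non-positive mean. Hoeffding's inequality on a finite net bounds their sum by $n\eps^2/16$ for all $\vartheta$, again except with exponentially small probability.

The three bounds add to a negative number, and the exceptional probabilities are uniform in $\theta$. As the likelihood is continuous, $\hat\theta$ is exponentially consistent.

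\emph{Failure of the approximation.} Take $n=n_k$ and $\theta=\theta_k$, and drop the index from the tuning constants. Since $n\epsilon\le1/2$, exactly one observation has label $k$ with probability at least $n\epsilon/2$. Given this, put $u=\sqrt n\zeta$ for that observation. By \eqref{eq:f}, $u$ has density at least $c\lambda^De^{-t+|u|^2/2}$ on $d/2\le|u|\le d$.

For such $u$, evaluate the log-likelihood ratio at $\vartheta=\theta_k+\zeta$. This measurement contributes $t-|u|^2/2$, and measurements with other labels contribute nothing. The Gaussian part contributes $u^\top\Delta-|u|^2/2$, where $\Delta=\sqrt n(\bar G-\theta_k)$ is standard normal and independent of $u$. So $W\ge t$ whenever $u^\top\Delta\ge|u|^2$, which has conditional probability at least $cd^{-1}e^{-|u|^2/2}$. Integrating over $u$,
\[ \prob_{\theta_k}(W\ge t)\ge c\,n\epsilon\lambda^Dd^{D-1}e^{-t}. \]
By \eqref{eq:tune2}, the ratio of this to $Q(t)$ tends to infinity with $k$. A data set with all labels 0 and $n|\bar G-\theta_k|^2=2t$ has $W=t$, so the supremum in \eqref{eq:main} is unbounded. \qed

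\subsection{Proof of Corollary~\ref{cor:bvm}}\label{A:cor}

Take $I_\Theta$ to be the identity, and form $Z$ and $\Delta$ from $X^n$ with $\vartheta=\theta_0=\Theta$. For a generic $\theta=\Theta+v/\sqrt n$ write $W_v=W(X^n,\theta)$ and $w_v=|v-\Delta|^2/2$. Then $\gamma^\star_{X^n}(\theta)=Q(W_v)$ and $\gamma_{X^n}(\theta)=Q(w_v)$. By \eqref{eq:good}, $W_v=|\Delta|^2/2-Z(v)+o_\prob(1)$, with a remainder free of $v$. We claim that, for any $h_n=o(\sqrt n)$,
\begin{equation}\label{eq:quad}
\sup_{|v|\le h_n}|W_v-w_v|/(1+w_v)\to0\quad\text{in probability}.
\end{equation}
On $|v|\le M$ this is Lemma~\ref{lem:proc}(c). On $M\le|v|\le h_n$, Lemmas~\ref{lem:one} and~\ref{lem:proc}(b) give $|W_v-w_v|/|v|^2\le O_\prob(1/M)+o_\prob(1)$ uniformly, while $w_v\ge|v|^2/8$ if $|\Delta|\le M/2$. Letting $M\to\infty$ proves \eqref{eq:quad}.

(a) The conditions of Theorem~\ref{thm:main} also hold with $t_n$ replaced by any constant. By \eqref{eq:tail} and monotonicity in $t$, it follows that $\sup_\K|\pi_{X^n}-\gamma^\star_{X^n}|\to0$. By \eqref{eq:quad}, $Q(W_v)-Q(w_v)\to0$ uniformly on $|v|\le M$. Since $\Delta$ is tight, it remains to show that $W_v$ is large on the rest of $\K$ when $M$ is large.

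On $M\le|v|\le\rho\sqrt n$, Lemma~\ref{lem:proc}(b) and \eqref{eq:rho} give $W_v\ge-Z(v)\ge M^2/8$ throughout, with probability at least $1-C/M$. On $\K\cap\{|\theta-\Theta|\ge\rho\}$, inequality \eqref{eq:max} with (A2) for $\K\cup\{\Theta\}$ gives $W_v\ge n\KL(\Theta,\theta)-O_\prob(\sqrt n)$ uniformly. On this compact set $\KL(\Theta,\cdot)$ is continuous by (A2), and it is positive because (A3) implies identifiability.

(b) The function $\log Q$ is uniformly continuous on $[0,\infty)$, and $-\log Q(t)\sim t$. Hence $1+t\le C(1+|\log Q(t)|)$ and, for every $\eta>0$, $|\log Q(s)-\log Q(t)|\le\eta+C_\eta|s-t|$. So \eqref{eq:quad} proves (b) with $\gamma^\star$ in place of $\pi$. It also shows that $W_v\le t_n$ on the whole stated region, with probability tending to one. On that event, \eqref{eq:main} gives $\log\pi_{X^n}-\log\gamma^\star_{X^n}\to0$ uniformly.

(c) Write $d=d_n(\theta_n)$ and $v=\sqrt n(\theta_n-\Theta)$. The first claim follows from (b), since $w_v/d\to1$. For the second, a change of measure and validity at $\theta_n$ give
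\[ \prob_\Theta\{\tilde\pi_{X^n}(\theta_n)\le e^{-(1+\eta)d}\}\le\prob_\Theta\{-Z(v)>(1+\eta/2)d\}+e^{(1+\eta/2)d}e^{-(1+\eta)d}. \]
Both terms vanish, the first by \eqref{eq:quad}. \qed

\subsection{Proof of Proposition~\ref{prop:unif}}\label{A:unif}

Let $n_k=10^k$, $N_k=6^{3n_k+1}$ and $\theta_k=1+2^{-k}$ for $k\ge1$. Let $c_{kj}$, for $k\ge1$ and $1\le j\le N_k$, be distinct positive multiples of 3. Take a smooth $\chi:\RR\to[0,1]$ supported on $[-1,1]$ with $\chi(0)=1$, and set $g_k=\exp\{-1/(\chi+1/N_k)\}$. Then $e^{-N_k}\le g_k\le1$, the lower bound is attained off $(-1,1)$, and
\[ g_k(0)\ge e^{-1},\qquad(g_k')^2/g_k\le C,\qquad|(\log g_k)'|\le CN_k^2. \]
An observation is an independent pair $(B,\iota)$. The variable $B$ is Bernoulli with mean $\frac12+\frac1{2\pi}\arctan\theta\in(\frac14,\frac34)$. The label $\iota$ equals $(k,j)$, and is then said to be of type $k$, with probability
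\[ q_{kj}(\theta)=n_k^{-1}\bigl[N_k^{-1}g_k\{2^{k+3}(\theta-\theta_k)\}+g_k(\theta-c_{kj})\bigr]. \]
Otherwise $\iota=0$. The bumps around the points $\theta_k$ and $c_{kj}$ are disjoint. So type $k$ has probability at most $3/n_k$, and $\prob_\theta(\iota=0)\ge2/3$.

We have $\sum_j|q_{kj}'|\le C2^k/n_k$ and $\sum_j(q_{kj}')^2/q_{kj}\le C4^k/n_k$, and both bounds are summable. The mass function is therefore continuously differentiable, with continuous positive Fisher information. This implies regularity \citep[Proposition~2.1.1]{bkrw}. A global Lipschitz function is $m=C2^kN_k^2$ on type $k$ and $m=C$ on $\{\iota=0\}$. For fixed $\theta$, every type $k$, with at most one exception, has probability at most $2N_ke^{-N_k}$. Hence $\prob_\theta m^2<\infty$, and $\iota$ has finite entropy.

At any parameter value, the log-likelihood of the labels is at most $-n$ times the entropy of their empirical distribution. By the strong law and Fatou's lemma, it therefore exceeds its value at the true parameter by at most $o(n)$, almost surely. The Bernoulli part eventually loses at least $cn$ outside any neighborhood of the true parameter. So $\hat\theta$ is consistent at every $\theta$.

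Take $n=n_k$. Under $\prob_{\theta_k}$, type $k$ has probability between $e^{-1}/n$ and $3/n$. So with probability at least some fixed $c>0$, the sample has exactly one label $(k,j)$ of this type. Moving from $\theta_k$ to $c_{kj}$ multiplies the probability of that label by at least $N_k/6$, and the rest of the likelihood by at least $6^{-n}$. Thus $\prob_{\theta_k}\{W(Y^n,\theta_k)\ge2n\log6\}\ge c$.

Now let $\Theta=0$, where every $q_{kj}$ is at its minimum. Then $L_{X^n}(\theta_k)\ge6^{-n}L_{X^n}(0)$ and, almost surely, $\sup L_{X^n}\le3^ne^{o(n)}L_{X^n}(0)$. For all large $k$, therefore, $W(X^n,\theta_k)\le2n\log6$, and so $\pi_{X^n}(\theta_k)\ge c$. But $\gamma_{X^n}(\theta_k)\to0$, so \eqref{eq:mw} fails for $\K=[0,2]$. \qed

\end{document}
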